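# How one fixed delay lets a symmetric rate model approximate arbitrary smooth flows at the onset of waves

Claude

*Autonomous unpublished manuscript*

**Abstract.** Roxin and Montbrió described the small-amplitude states that appear at instabilities of codimension one and two in a rate model on a ring with symmetric connectivity and a fixed delay. Here we ask how far such a classification can be continued. Fix any positive delay, a smooth transfer function $\Phi$, and an operating point at which $\Phi'>0$, $\Phi''\neq0$ and $\Phi'\Phi'''\le(\Phi'')^2$. This covers the logistic function away from its inflection point and all expansive power laws. Given a smooth vector field on a closed manifold and an accuracy, we construct an even connectivity kernel at which an asymptotically stable manifold of superposed traveling waves bifurcates from the uniform state. On it, the wave intensities follow the given vector field to the given accuracy, after a rescaling of time. In particular, attracting sets with any number of expanding directions occur at arbitrarily small amplitude. The condition $\Phi''\neq0$ cannot be dropped from the approximation theorem. The kernels are finely tuned, and the bifurcations have high codimension.

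## 1. Introduction

Rate models describe a large network of neurons through its mean activity. Much of their appeal is that their dynamical states can often be listed. When the connections are symmetric and instantaneous, an energy function rules out sustained oscillations [1,2]. A delay removes this obstruction [3]. On a ring with cosine connectivity, one fixed delay produces uniform oscillations, traveling and standing waves, and oscillating bumps [4]. Aperiodic activity has also been seen in simulations of this and related models [4,5].

Roxin and Montbrió [6] studied the ring with a general transfer function and a general even kernel. They derived amplitude equations for the primary instabilities and for two interactions of codimension two. For short delays, they found that uniform oscillations are supercritical for logistic and power-law transfer functions. They also found that two Fourier coefficients of the kernel control the competition between traveling and standing waves. Later work has treated low-codimension bifurcations of delayed neural fields rigorously [7,8], and has extended the analysis to other field models [9]. Two questions remain:

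- An even kernel can make any finite number of spatial modes critical at once, and with a fixed delay all the oscillatory ones share one frequency. Does the symmetry of the connections restrict their joint dynamics?
- Does a transfer function that makes uniform oscillations supercritical also keep the other small-amplitude states simple?

We show that, under the assumptions in the abstract, the wave intensities can approximate every smooth flow on a closed manifold. A classification valid in all codimensions would therefore have to include every structurally stable flow.

Realization theorems of this kind have a long history. They are known for competing species [10], for parabolic equations [11], and for delay equations in which the nonlinearity and several delays may be chosen [12,13]. They are also known for neural networks with unrestricted, non-symmetric weights [14,15]. The idea that chaos can arise directly at a multiple instability goes back at least to [16]. In our setting the nonlinearity and the single delay are prescribed, the input is constant, and the coupling is symmetric and translation invariant. We know of no earlier realization theorem for this model, nor of a proof that chaos occurs at one of its primary instabilities.

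The construction borrows two ideas. Four-wave mixing through a strongly damped wave transfers intensity irreversibly, as is familiar in nonlinear optics [17]. Fast auxiliary variables can evaluate polynomials, as in Korzukhin's theorem on chemical kinetics [18].

Section 2 presents the model and the results. Section 3 gives the amplitude equation for any number of critical waves. Section 4 constructs the kernel and proves the results. Two calculations are left to the appendices.

## 2. The rate model with a fixed delay

We study the equation of [6],

$$
\partial_t r(x,t)=-r(x,t)+\Phi\Big(\frac1{2\pi}\int_{-\pi}^{\pi}J(x-x')\,r(x',t-D)\,dx'+I\Big),\tag{1}
$$

for continuous histories that are $2\pi$-periodic in $x$. The kernel $J(x)=\sum_kJ_ke^{ikx}$ is a real, even trigonometric polynomial. We fix an operating point $h_0$ and put $R=\Phi(h_0)$ and $I=h_0-J_0R$, so that $r\equiv R$ is a stationary uniform (SU) state. Throughout, $D>0$ and $\Phi$ is $C^\infty$. Its derivatives are evaluated at $h_0$, and $\Phi'>0$. When $\Phi''\ne0$ we write

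$$
q=\frac{\Phi'\Phi'''}{(\Phi'')^2}.
$$

As noted in [6], $q<1$ for logistic functions and for power laws with exponent greater than one.

### 2.1. Linear stability

Put $K=\Phi'J$. The eigenvalues of the $k$th spatial mode solve

$$
p(\lambda)=K_k,\qquad p(\lambda)=(1+\lambda)e^{\lambda D}.
$$

Define $\omega>0$ and $\rho$ by

$$
\omega D+\arctan\omega=\pi,\qquad \rho=\sqrt{1+\omega^2},
$$

so that $p(i\omega)=-\rho$. All eigenvalues have negative real part exactly when $-\rho<K_k<1$. At $K_k=-\rho$ there is a simple pair $\pm i\omega$, and the others have negative real part [19].

We call a kernel $\bar J$ *critical* if $-\rho\le\bar K_k<1$ for all $k$ and the set $S=\{k:\bar K_k=-\rho\}$ is nonempty. Such a kernel lies on the boundary of the stability region of the SU state. An *unfolding* of $\bar J$ is a family $J=\bar J+\epsilon^2\Delta J$, where $\Delta J$ is real and even and contains only modes in $S$.

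### 2.2. Results

Let $M\subset(0,\infty)^d$ be a smooth compact submanifold without boundary, and let $X$ be a smooth vector field on $M$. Every closed manifold can be embedded in this way.

**Theorem 1.** *Assume $\Phi''\neq0$ and $q\le1$. Let $s\ge1$ be an integer and let $\delta>0$. Then there exist*

- *a critical kernel with an unfolding, and distinct positive wavenumbers $k_1,\dots,k_N\in S$, where $N\ge d$;*
- *a constant $\sigma>0$ and a vector field $\tilde X$ on $M$ with $\|\tilde X-X\|_{C^s}<\delta$;*
- *$C^s$ maps $U:M\to(0,\infty)^N$ and $\Omega:M\to\mathbb R^N$ with $|U_l(y)-y_l|<\delta$ for $l\le d$,*

*with the following property. For every sufficiently small $\epsilon>0$, Eq. (1) has an asymptotically stable invariant $C^s$ manifold $\mathcal M_\epsilon$, with coordinates $(y,\theta)\in M\times\mathbb T^N$, on which*

$$
\dot y=\epsilon^2\big(\sigma\tilde X(y)+o(1)\big),\qquad 
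\dot\theta_l=\omega+\epsilon^2\big(\Omega_l(y)+o(1)\big),\tag{2}
$$

$$
\Big|r(x,t)-R-\epsilon\sum_{l=1}^N\sqrt{U_l(y)}\,\cos(k_lx+\theta_l)\Big|\le\delta\epsilon .\tag{3}
$$

*The terms $o(1)$ tend to zero in $C^s(M\times\mathbb T^N)$ as $\epsilon\to0$.*

Uniform oscillations are supercritical when $q$ is below a threshold $q_c(D)>1$, given in (6). For each $D$, the proof also gives Theorem 1 for every $q<q_c(D)$ with at most finitely many exceptions.

**Corollary 2.** *Under the assumptions of Theorem 1, let $m,m'\ge1$. There are a critical kernel, an unfolding and a constant $c>0$ such that, for all small $\epsilon>0$, Eq. (1) has $m'$ asymptotically stable compact invariant manifolds within $O(\epsilon)$ of the SU state. No two are related by a rotation or reflection. At each of their points, an $m$-dimensional space of tangent vectors grows at exponential rate at least $c\epsilon^2$.*

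**Proposition 3.** *If $\Phi''=0$ and $X$ has no zeros, then the conclusion of Theorem 1 is false for all sufficiently small $\delta$.*

### 2.3. Invariant manifolds

Call a compact invariant $C^s$ manifold without boundary *$s$-attracting* if there are constants $C$, $\ell\ge0$ and $L>s\ell$ such that:

- the linearized flow on its tangent bundle has norm at most $Ce^{\ell|t|}$ for all $t$;
- the induced flow on its normal (quotient) bundle has norm at most $Ce^{-Lt}$ for $t\ge0$.

The same definition applies to diffeomorphisms. We use three standard results.

**(F1) Persistence** [20,21]. If a flow or diffeomorphism has an $s$-attracting manifold, every $C^s$-close system has one that is $C^s$-close to it, with rates close to $\ell$ and $L$. The new manifold is asymptotically stable. It contains every invariant set lying in a fixed neighborhood of the old one.

**(F2) Slow manifolds** [22]. Consider a smooth system $\dot u=\nu F_1(u,W,\nu)$, $\dot W=F_2(u,W,\nu)$. Suppose that, for $u$ near a compact box, $F_2(\cdot,\cdot,0)$ vanishes on a smooth graph on which all eigenvalues of $\partial_WF_2$ have negative real part. For small $\nu$ this graph continues to a locally invariant graph, with any prescribed finite smoothness in $(u,\nu)$. Along orbits that stay over the box, its normal bundle contracts at a rate bounded below independently of $\nu$.

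An $s$-attracting manifold inside this graph whose rates are $O(\nu)$ is therefore $s$-attracting in the whole space, since the linearized flow on its normal bundle is block triangular.

**(F3) Center manifolds** [19,23]. Suppose a smooth delay equation in finitely many variables has an equilibrium with no eigenvalue of positive real part. For nearby parameters it has a local center manifold, with any prescribed finite smoothness in state and parameters. This manifold contains all sufficiently small solutions defined for all time. A small compact invariant set that is asymptotically stable within it is asymptotically stable for the delay equation.

## 3. Bifurcations of arbitrary codimension

### 3.1. The amplitude equation

Assume $\Phi''\neq0$. Put $w=\Phi''(r-R)/(\Phi')^2$ and $\eta(t)=K*w(t-D)$, where $K*$ multiplies the $k$th Fourier coefficient by $K_k$. Equation (1) becomes

$$
\partial_tw+w=F(\eta),\qquad F(\eta)=\eta+\tfrac12\eta^2+\tfrac q6\eta^3+O(\eta^4).\tag{4}
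$$

The finitely many modes with $K_k\ne0$ obey a closed delay equation, which we call the *finite part* of (4). The other modes are driven by these and do not act back on them.

Write an unfolding as $K_k=-\rho(1+\epsilon^2\mu_k)$ for $k\in S$, with $\mu_{-k}=\mu_k\in\mathbb R$. Define

$$
\frac1\chi=D+\frac1{1+i\omega},\qquad 
\alpha(\kappa)=\frac{\kappa}{1-\kappa},\qquad 
\beta(\kappa)=\frac{\kappa}{p(2i\omega)-\kappa},\qquad 
b(\kappa)=\frac{\operatorname{Re}(\chi\beta(\kappa))}{\operatorname{Re}\chi}.
$$

Note that $\operatorname{Re}\chi>0$. Let $\hat\mu$, $\hat\alpha$ and $\hat\beta$ multiply the $k$th Fourier coefficient by $\mu_k$, $\alpha(\bar K_k)$ and $\beta(\bar K_k)$, respectively. Let $P_S$ project onto the modes in $S$. For $Z=\sum_{k\in S}Z_ke^{ikx}$, with independent complex coefficients $Z_k$, put

$$
\mathcal A(Z)=\chi\Big[\hat\mu Z+P_S\Big(Z\,\hat\alpha[|Z|^2]+\tfrac12\bar Z\,\hat\beta[Z^2]+\tfrac q2|Z|^2Z\Big)\Big].\tag{5}
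$$

**Lemma 4.** *The center manifold of the finite part has coordinates $\epsilon Z$ in which $\eta=\epsilon(Z+\bar Z)+O(\epsilon^2)$ and, with $T=\epsilon^2t$,*

$$
\partial_TZ=i\omega\epsilon^{-2}Z+\mathcal A(Z)+O(\epsilon).
$$

*The last error is $O(\epsilon)$ in $C^s$ on bounded sets of $Z$.*

The proof is in Appendix A. We call $\partial_TZ=\mathcal A(Z)$ the *amplitude equation*.

For $S=\{0\}$, the cubic coefficient in (5) has negative real part exactly when

$$
q<q_c(D):=-2\alpha(-\rho)-b(-\rho).\tag{6}
$$

As $D\to0$ this threshold tends to $(11\pi-4)/(5\pi)$, the value found in [6].

### 3.2. A neutral point for traveling waves

For $S=\{\pm1\}$, $\bar K_0=\kappa_0$ and $\bar K_2=\kappa_2$, the self-coupling and cross-coupling coefficients in (5) are

$$
\Gamma_1=\chi\big(\alpha(\kappa_0)+\tfrac12\beta(\kappa_2)+\tfrac q2\big),\qquad
\Gamma_2=\chi\big(\alpha(\kappa_0)+\alpha(\kappa_2)+\beta(\kappa_0)+q\big).
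$$

Up to a common positive factor, these are the coefficients $a+ib$ and $c+id$ of [6]. We start from the border between sectors 1 and 2 of the diagram for waves in that paper. There a traveling wave changes from supercritical to subcritical while still suppressing its mirror image.

**Lemma 5.** *If $q\le1$, there are $\kappa_0,\kappa_2\in(-\rho,1)$ such that*

$$
\Gamma_1=i\gamma\ \text{ with }\gamma\in\mathbb R\setminus\{0\},\qquad \operatorname{Re}\Gamma_2<0,\qquad b'(\kappa_2)\ne0 .
$$

*For each $D$, the same holds for all but finitely many $q<q_c(D)$.*

The proof is in Appendix B. This is the only place where the bound on $q$ is used.

### 3.3. The origin of one-way interactions

This subsection is motivation only. For $k\ne k'$, the coefficient of $|Z_{k'}|^2Z_k$ in (5) is symmetric in $k$ and $k'$. Terms of this kind make waves compete reciprocally.

Now take three waves with wavenumbers $k_i,k_j,k_l$ and intensities $u_i,u_j,u_l$. Add a strongly damped wave at $k_l+k_i-k_j$. At the neutral point of Lemma 5, it removes intensity from waves $l$ and $i$ and adds intensity to wave $j$, all at one rate proportional to $u_iu_ju_l$. A second damped wave at $k_l+k_j-k_i$ does the same with $i$ and $j$ exchanged.

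If the two rates are equal, the effects on $i$ and $j$ cancel. Waves $i$ and $j$ then inhibit wave $l$ and feel nothing in return.

## 4. Waves with prescribed dynamics

### 4.1. Competition equations

Consider systems on $(0,\infty)^N$ of the form

$$
\dot u_l=u_l\Big(m_l-a_lu_l-\sum_{\substack{i<j\\ i,j\neq l}}c_{l,ij}\,u_iu_j\Big),\tag{7}
$$

with $m_l\in\mathbb R$, $a_l\ge0$ and $c_{l,ij}=c_{l,ji}\ge0$.

Let $\Pi(u)$ be the point of $M$ nearest to $(u_1,\dots,u_d)$. This map is smooth when $(u_1,\dots,u_d)$ is near $M$. We say that a vector field *realizes $X$ within $\delta$* if it has an $s$-attracting manifold $U(M)$ such that:

- $U$ is $C^s$ and $\Pi\circ U$ is the identity;
- $|U_l(y)-y_l|<\delta$ for $l\le d$;
- the induced vector field on $M$ is at $C^s$ distance less than $\delta$ from $X$.

The field induced by $Y$ is $(D\Pi\cdot Y)\circ U$. By (F1), realizing $X$ within $\delta$ is therefore an open property in the $C^s$ topology.

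**Lemma 6.** *For every $\delta>0$, some system (7) realizes $X$ within $\delta$.*

*Proof.* Choose a compact box $\mathcal B\subset(0,\infty)^d$ with $M$ in its interior. Extend $X$ smoothly to $\mathcal B$, and near $M$ subtract a large multiple of $u-\Pi(u)$. This leaves the flow on $M$ unchanged and makes $M$ $s$-attracting. Divide the $l$th component by $u_l$ and approximate it in $C^s(\mathcal B)$ by a polynomial $P_l$. For a good enough approximation, the system

$$
\dot u_l=u_lP_l(u_1,\dots,u_d),\qquad l\le d,\tag{8}
$$

realizes $X$ within $\delta$.

Call a list of polynomials $G_1,\dots,G_N$ a *circuit* if all are positive on $\mathcal B$, $G_l=u_l$ for $l\le d$, and

$$
G_l=m_l-\sum_{i<j<l}c_{l,ij}G_iG_j,\qquad c_{l,ij}\ge0,\qquad l>d .
$$

We may append the constant $1$ to any circuit. If $G$ is in the list, we may then append $m-aG$ for any $a\ge0$ and large $m$. Using this at most twice gives a new copy of $G$, or any real multiple of $G$ up to an additive constant. With copies available, we may append $m-G-G'$ and $m-GG'$ for any two entries $G,G'$.

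Circuits can be concatenated. Hence the polynomials that occur in some circuit, up to an additive constant, form an algebra containing $u_1,\dots,u_d$. We can thus choose a circuit, distinct indices $i_0,\dots,i_d>d$ and constants $m_1,\dots,m_d$ with

$$
G_{i_0}=1,\qquad G_{i_l}=m_l-P_l\quad(1\le l\le d).
$$

For $\vartheta>0$, the system

$$
\dot u_l=u_l(m_l-u_{i_0}u_{i_l})\quad(l\le d),\qquad
\vartheta\,\dot u_l=u_l\Big(m_l-u_l-\sum_{i<j<l}c_{l,ij}u_iu_j\Big)\quad(l>d)
$$

has the form (7). Its fast equations are at equilibrium on the graph $u_l=G_l(u_1,\dots,u_d)$. Their Jacobian there is triangular, with diagonal entries $-G_l<0$. By (F2) there is a slow manifold, and the vector field on it tends to (8) in $C^s$ as $\vartheta\to0$. Openness and the remark after (F2) finish the proof. ∎

### 4.2. The connectivity kernel

Fix a system (7) given by Lemma 6, and fix $\kappa_0,\kappa_2,\gamma$ from Lemma 5. Let $e_1,\dots,e_N$ be the standard basis of $\mathbb Z^N$. For $n=e_i+e_l-e_j$ with $i,j,l$ distinct, put

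$$
c_n=\tfrac12(c_{l,ij}+c_{i,lj}),\qquad u^{[n]}=u_iu_ju_l .
$$

Let $V'$ be the set of these vectors with $c_n>0$, and let $V=\{e_1,\dots,e_N\}\cup V'$. For each triple of indices,

$$
c_{e_l+e_i-e_j}+c_{e_l+e_j-e_i}-c_{e_i+e_j-e_l}=c_{l,ij}.
$$

Summing over triples gives

$$
\sum_{n\in V'}c_n\,n_l\,u^{[n]}=u_l\sum_{\substack{i<j\\ i,j\ne l}}c_{l,ij}u_iu_j .\tag{9}
$$

Set $k_l=5^l$ and $k(n)=\sum_ln_lk_l$. If all $|n_l|\le4$, then $k(n)=0$ only for $n=0$, since otherwise the first nonzero entry would be divisible by $5$. Consequently:

> (∗) A sum of at most four wavenumbers $k(n)$, with $n\in\pm V$, vanishes only if the sum of the corresponding vectors vanishes.

The entries of each vector in $V$ sum to $1$. So the sets $V$, $-V$, $V-V$, $V+V$ and $-(V+V)$ are disjoint, and by (∗) the map $k(\cdot)$ is injective on their union. For a small parameter $\nu>0$, define

$$
\bar K_{k(n)}=
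\begin{cases}
-\rho, & n\in\pm V,\\
\kappa_0, & n\in V-V,\\
\kappa_2-\dfrac{\nu a_l}{b'(\kappa_2)\operatorname{Re}\chi}, & n=\pm2e_l,\\
\kappa_2, & \text{all other } n\in\pm(V+V).
\end{cases}\tag{10}
$$

All remaining coefficients are zero. For small $\nu$ this is a critical kernel with $S=k(\pm V)$. We unfold it by

$$
\mu_{\pm k_l}=\frac{\nu m_l}{2\operatorname{Re}\chi},\qquad 
\mu_{\pm k(n)}=-\frac{8\gamma^2\operatorname{Re}(1/\chi)}{\nu c_n}\quad(n\in V').\tag{11}
$$

We first choose $\nu$ small and then keep it fixed as $\epsilon\to0$.

### 4.3. Wave solutions and their stability

Write $Z=A+B$, where $A=\sum_{n\in V}A_ne^{ik(n)x}$ and $B$ contains the mirror modes $k(-V)$. Let $P_+$ and $P_-$ be the corresponding projections.

The products $|A|^2$, $|B|^2$ and $AB$ have their modes in $k(V-V)$. The products $A^2$, $B^2$, $A\bar B$ and $\bar AB$ have theirs in $\pm k(V+V)$. By (∗), $A^2\bar B$ and $B^2\bar A$ have no modes in $S$. The amplitude equation therefore reads

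$$
\begin{aligned}
\partial_TA&=\chi\hat\mu A+P_+\big(i\gamma|A|^2A+\Gamma_2|B|^2A\big)+\nu Q_+,\\
\partial_TB&=\chi\hat\mu B+P_-\big(i\gamma|B|^2B+\Gamma_2|A|^2B\big)+\nu Q_- .
\end{aligned}\tag{12}
$$

Here $Q_\pm$ are cubic terms that come from the third line of (10). Their coefficients are smooth in $\nu$ at $\nu=0$. Every monomial of $Q_-$ contains a coefficient of $B$, so the subspace $B=0$ is invariant.

By (∗), Eq. (12) is equivariant under $Z_{k(n)}\mapsto e^{in\cdot\varphi}Z_{k(n)}$ for every $\varphi\in\mathbb T^N$. On $B=0$ we use the coordinates

$$
A_{e_l}=\sqrt{u_l}\,e^{i\varphi_l},\qquad A_n=W_ne^{in\cdot\varphi}\quad(n\in V').
$$

The equations for $u$, $W$ and $\varphi$ then have right-hand sides independent of $\varphi$.

**Lemma 7.** *For small $\nu>0$, Eq. (12) has an $s$-attracting manifold*

$$
\mathcal N=\{u=U(y),\ W=W(y),\ B=0:\ y\in M,\ \varphi\in\mathbb T^N\},
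$$

*with $\Pi\circ U$ the identity and $W=O(\nu)$. On it, $\partial_Ty=\nu\tilde X(y)$ and $\partial_T\varphi=\Omega(y)$, where $U$, $\tilde X$ and $\Omega$ have the properties listed in Theorem 1.*

*Proof.* **The equations on $B=0$.** Let $\langle\cdot\rangle$ denote the spatial mean. The $n$th coefficient of $|A|^2A$ is $\partial H/\partial\bar A_n$, where $H=\frac12\langle|A|^4\rangle$. By (∗),

$$
H=\Big(\sum_lu_l\Big)^2-\frac12\sum_lu_l^2
+2\sum_{n=e_i+e_l-e_j\in V'}\big(A_{e_i}A_{e_l}\bar A_{e_j}\bar A_n+\text{c.c.}\big)+O(|W|^2).
$$

Because $\gamma$ is real, the first two terms change only the phases. The term indexed by $n$ contributes $-4\gamma n_l\sqrt{u^{[n]}}\operatorname{Im}W_n$ to $\partial_Tu_l$, for each $l$.

At $W=0$, the term $\nu Q_+$ contributes

$$
\operatorname{Re}\chi\,\big(b(\bar K_{2k_l})-b(\kappa_2)\big)u_l^2=-\nu a_lu_l^2+O(\nu^2)
$$

to $\partial_Tu_l$. Altogether,

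$$
\partial_Tu_l=\nu u_l(m_l-a_lu_l)-4\gamma\sum_{n\in V'}n_l\sqrt{u^{[n]}}\operatorname{Im}W_n+O(|W|^2+\nu^2),\tag{13}
$$

$$
\partial_TW_n=\chi\mu_{k(n)}W_n+2i\gamma\sqrt{u^{[n]}}+O(|W|+\nu).\tag{14}
$$

The error terms are smooth in $(u,W,\nu)$ for positive $u$, including at $\nu=0$.

**Elimination of the damped waves.** By (11), $\nu\chi\mu_{k(n)}$ is independent of $\nu$ and has negative real part. In the time $T/\nu$, Eqs. (13)–(14) therefore satisfy (F2), with the graph $W=0$. We work over a box in $(0,\infty)^N$ whose interior contains the manifold of Lemma 6.

Take the slow manifold to be $C^{s+2}$ in $(u,\nu)$. Expanding its invariance equation gives

$$
W_n=\frac{i\nu c_n\sqrt{u^{[n]}}}{4\gamma\,\chi\operatorname{Re}(1/\chi)}+O(\nu^2),
\qquad
\operatorname{Im}W_n=\frac{\nu c_n\sqrt{u^{[n]}}}{4\gamma}+O(\nu^2),
$$

with errors in $C^s$. Substitute this in (13) and use (9). The vector field on the slow manifold is $\nu$ times that of (7), up to $O(\nu^2)$ in $C^s$.

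After division by $\nu$, this field realizes $X$ within $\delta$ for small $\nu$. This defines $U$, $\tilde X$ and $\mathcal N$, and the phase equation defines $\Omega$. Inside the slow manifold the rates are $\nu\ell$ and $\nu L$, with $L>s\ell$ independent of $\nu$. Transverse to it, the contraction rate is at least of order $1/\nu$.

The phases obey $\partial_T\varphi=\Omega(y)$, so including them multiplies the tangential bound by at most a constant times $1+|T|$. This is absorbed by increasing $\ell$ slightly. Thus $\mathcal N$ is $s$-attracting within $B=0$.

**Decay of the mirror waves.** Linearize the second equation of (12) along $\mathcal N$. Every $\mu_k$ is either negative or $O(\nu)$, so

$$
\tfrac12\partial_T\langle|B|^2\rangle\le\operatorname{Re}\Gamma_2\,\langle|A|^2|B|^2\rangle+O(\nu)\langle|B|^2\rangle .
$$

A product of nonzero trigonometric polynomials is nonzero. By compactness of the unit spheres,

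$$
\langle|A|^2|B|^2\rangle\ge c_*\langle|A|^2\rangle\langle|B|^2\rangle
$$

for some $c_*>0$ independent of $\nu$. On $\mathcal N$, the quantity $\langle|A|^2\rangle\ge\sum_lu_l$ is bounded away from zero uniformly in $\nu$. Since $\operatorname{Re}\Gamma_2<0$, the mirror waves decay at a rate bounded below independently of $\nu$. Hence $\mathcal N$ is $s$-attracting for (12). ∎

### 4.4. Return to the rate model

*Proof of Theorem 1.* Fix a small $\nu$ as in Lemma 7.

**Persistence.** The field $\mathcal A$ commutes with multiplication by complex numbers of modulus one. In the frame rotating at frequency $\omega$, the equation of Lemma 4 is therefore the amplitude equation plus an error that is $O(\epsilon)$ in $C^s$, uniformly in time.

Choose multiples $t_\epsilon$ of $2\pi/\omega$ with $\epsilon^2t_\epsilon\to1$. Near $\mathcal N$, the time-$t_\epsilon$ map of the center manifold flow converges in $C^s$ to the time-one map of $\mathcal A$. By (F1) it has an asymptotically stable invariant manifold $\mathcal N_\epsilon$, which converges to $\mathcal N$ in $C^s$.

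The image of $\mathcal N_\epsilon$ under the flow for a short time is a nearby invariant set of the same map. By (F1) it lies in $\mathcal N_\epsilon$. So $\mathcal N_\epsilon$ is invariant under the flow. By (F3), it is asymptotically stable for the finite part of (4).

**Coordinates.** The smooth map $Z\mapsto(\Pi(u),\varphi)$ restricts to a diffeomorphism from $\mathcal N_\epsilon$ to $M\times\mathbb T^N$. Its inverse converges in $C^s$ to the parametrization of $\mathcal N$. Its derivative sends the vector $iZ$ exactly to $(0,(1,\dots,1))$. The large rotation term in Lemma 4 therefore contributes only the constant $\omega$ to each $\dot\varphi_l$, and the other terms converge in $C^s$. This proves (2).

**The remaining modes.** Let $P^\perp$ project onto the modes with $K_k=0$. Along each orbit of $\mathcal N_\epsilon$, set

$$
P^\perp w(t)=\int_{-\infty}^te^{-(t-t')}P^\perp F(\eta(t'))\,dt'.
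$$

By (2), the derivatives of order at most $s$ of the backward flow grow no faster than $e^{C\epsilon^2|t|}$. For small $\epsilon$ the integral thus defines an invariant $C^s$ graph $\mathcal M_\epsilon$ over $\mathcal N_\epsilon$.

A solution of the finite part that is close to $\mathcal N_\epsilon$ is close to one of its orbits on each time interval of fixed length. The equation for $P^\perp w$ forgets its past at rate one. Hence $\mathcal M_\epsilon$ is asymptotically stable for (1).

**The profile.** On $\mathcal M_\epsilon$ we have $w=2\epsilon\operatorname{Re}\big(Z/(1+i\omega)\big)+O(\epsilon^2)$. Since $W=O(\nu)$,

$$
r=R+\frac{2(\Phi')^2}{\rho|\Phi''|}\,\epsilon\Big(\sum_l\sqrt{U_l(y)}\cos(k_lx+\theta_l)+O(\nu)+o(1)\Big),
$$

where $\theta_l$ differs from $\varphi_l$ by a constant. We absorb the prefactor into $\epsilon$, which only rescales $\Delta J$, $\sigma$ and $\Omega$. If $\nu$ was chosen small enough, (3) follows. ∎

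### 4.5. Chaotic waves

*Proof of Corollary 2.* Take a hyperbolic automorphism of $\mathbb T^{2m}$ with $m$ expanding directions. Let $(M,X)$ consist of $m'$ disjoint copies of its suspension flow. Apply Theorem 1 with $s=1$ and with $\delta$ so small that $\tilde X$ is still Anosov.

Let $\Psi$ be the time-one map of $y'=\sigma\tilde X(y)$, $\theta'=\Omega(y)$. Consider the tangent vectors that project into the weak stable bundle of $\tilde X$. They form an invariant bundle on which $D\Psi^j$ grows at most linearly in $j\ge0$. The quotient has dimension $m$ and is expanded exponentially. So $\Psi$ has a dominated splitting with a uniformly expanded bundle of dimension $m$.

This property is open in the $C^1$ topology [21]. By (2), the time-$t_\epsilon$ map on $\mathcal M_\epsilon$ converges to $\Psi$ in $C^1$ when $t_\epsilon\in(2\pi/\omega)\mathbb N$ and $\epsilon^2t_\epsilon\to1$. This gives the growth rate.

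Each of the $m'$ components of $\mathcal M_\epsilon$ is asymptotically stable. For small $\delta$, Eq. (3) shows that they are distinguished by the moduli of the Fourier coefficients at $k_1,\dots,k_d$. Rotations and reflections preserve these moduli. ∎

### 4.6. The inflection point

*Proof of Proposition 3.* When $\Phi''=0$, use $w=(r-R)/\Phi'$ and $q=\Phi'''/\Phi'$. Then (4) holds without its quadratic term, and Lemma 4 holds without the terms $\hat\alpha$ and $\hat\beta$. For every critical kernel and unfolding, the amplitude equation becomes

$$
\partial_TZ_k=\chi\frac{\partial\mathcal E}{\partial\bar Z_k},\qquad 
\mathcal E=\sum_{k\in S}\mu_k|Z_k|^2+\frac q4\langle|Z|^4\rangle .
$$

It follows that

$$
\partial_T\mathcal E=2(D+\rho^{-2})\sum_k|\partial_TZ_k|^2.
$$

Along a bounded solution, $\partial_TZ$ is square integrable and uniformly continuous, so it tends to zero.

Suppose the conclusion of Theorem 1 holds. By (3) and (F3), the finite part of $\mathcal M_\epsilon$ lies in the center manifold, with $Z$ bounded uniformly in $\epsilon$. Choose one orbit for each $\epsilon$ and pass to a subsequence. In the rotating frame, $Z$ converges locally uniformly in $T$ to a bounded solution of the amplitude equation. Likewise $y$ converges to an orbit of $\sigma\tilde X$.

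Evaluate (3) at times in $(2\pi/\omega)\mathbb Z$ and take its $k_l$th Fourier coefficient. In the limit, $\sqrt{U_l(y(T))}$ is within $2\delta$ of the modulus of a fixed real-linear function of $Z(T)$. Since $\partial_TZ\to0$, the orbit $y(T)$ spends arbitrarily long intervals in sets of diameter $O(\delta)$, with a constant depending only on $M$. For small $\delta$ this is impossible, because $X$ has no zeros and $\tilde X$ is within $\delta$ of it. ∎

## 5. Conclusions

The states found in [6] are simple because few modes are critical. When many are, neither symmetric connections nor a transfer function giving supercritical uniform oscillations prevents the wave intensities from approximating an arbitrary smooth flow on a closed manifold. This holds for every positive delay, provided $\Phi''\ne0$ and $q\le1$, and hence for the transfer function, operating point and delay used in the main phase diagram of [6].

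The mechanism relies on the second harmonic. Its response $\beta(\kappa_2)$ is not real, so a wave can shift frequencies without saturating. Damped waves turn this interaction into one-way inhibition. At an inflection point the second harmonic is absent at this order, and the cubic amplitude equation for waves has a Lyapunov function.

Our kernels have many critical modes and very high spatial frequencies, and we do not propose them as cortical connectivities. The admissible range of $\epsilon$ depends on all the data, including $D$. We have not determined the smallest codimension at which chaos occurs, nor whether it occurs at onset for a difference of Gaussians.

## Appendix A. The amplitude equation

*Proof of Lemma 4.* The center subspace consists of the solutions with $\eta=ze^{i\omega t}+\text{c.c.}$, where $z$ has modes in $S$. The linear flow on it is multiplication by $e^{i\omega t}$.

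Take a $C^{s+4}$ center manifold. A near-identity polynomial change of variables removes all quadratic terms, the nonresonant cubic terms, and the terms $\epsilon^2\bar z$. This leaves

$$
\dot z=i\omega z+\epsilon^2\Lambda z+\mathcal C(z)+O\big((|z|+\epsilon)^4\big),
$$

where $\Lambda$ is complex linear and $\mathcal C$ is cubic with $\mathcal C(e^{i\phi}z)=e^{i\phi}\mathcal C(z)$. Setting $z=\epsilon Z$ gives the stated form and error. It remains to identify $\Lambda$ and $\mathcal C$.

On the center manifold, $\eta=z+\bar z+\eta_0+\eta_2+\bar\eta_2$ up to terms of third order in $(z,\epsilon)$. Here $\eta_0$ is bilinear in $z,\bar z$, and $\eta_2$ is quadratic in $z$. Every solution satisfies

$$
(\partial_t\eta+\eta)(t+D)=K*F(\eta(t)).
$$

We expand this identity in $(z,\epsilon)$ and separate terms by their behavior under $z\mapsto e^{i\phi}z$. At second order,

$$
\eta_0=\bar K*(\eta_0+|z|^2),\qquad p(2i\omega)\,\eta_2=\bar K*(\eta_2+\tfrac12z^2).
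$$

Since $\bar K_k<1$ and $p(2i\omega)$ is not real (see Appendix B), these give $\eta_0=\hat\alpha[|z|^2]$ and $\eta_2=\frac12\hat\beta[z^2]$.

At third order, keep the terms that transform like $z$ and project onto $S$. The third-order part of $\eta$ cancels, because $\bar K_k=p(i\omega)$ on $S$. What remains is

$$
p'(i\omega)\big(\epsilon^2\Lambda z+\mathcal C(z)\big)
=-\rho\Big[\epsilon^2\hat\mu z+P_S\big(z\eta_0+\bar z\eta_2+\tfrac q2|z|^2z\big)\Big].
$$

Finally $p'(i\omega)=-\rho/\chi$, which yields (5). ∎

## Appendix B. The neutral point

*Proof of Lemma 5.* From $p(i\omega)=-\rho$ we obtain $e^{2i\omega D}=(1-i\omega)/(1+i\omega)$, and hence

$$
p(2i\omega)=1+\frac{2\omega^2}{1+i\omega}.
$$

This number is not real, so $\beta(\kappa)$ is real only for $\kappa=0$. Put

$$
\tau=\omega\frac{\operatorname{Im}\chi}{\operatorname{Re}\chi}=\frac{\omega^2}{1+D\rho^2},\qquad \xi=\frac1{1-\kappa},\qquad v=2\omega^2\xi .
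$$

Since $\omega D>\pi/2$, we have $0<\tau<\omega$. Moreover $\alpha=\xi-1$ and $\alpha-\beta=\alpha v/(1+v+i\omega)$. The functions $f=\alpha-b$ and $\psi=-2\alpha-b$ are therefore

$$
f=(\xi-1)g,\qquad \psi=(1-\xi)(3-g),\qquad g=\frac{v(1+v+\tau)}{(1+v)^2+\omega^2}.
$$

Both $f$ and $b$ are nonconstant rational functions of $\kappa$. The inequality $(1+v)\tau\le\frac12\big((1+v)^2+\omega^2\big)$ gives

$$
0<g\le\frac{3v}{2(1+v)}.
$$

Thus $\psi\to-\infty$ as $\kappa\uparrow1$. At $\kappa=-\rho$ we have $v=2(\rho-1)$, so

$$
q_c(D)=\psi(-\rho)\ge\frac{3\rho^2}{(\rho+1)(2\rho-1)}>1 .
$$

**Choice of $\kappa_0$ and $\kappa_2$.** Let $q<q_c(D)$. Then $\psi-q$ changes sign at some $\kappa_*\in(-\rho,1)$. Suppose for now that $f'(\kappa_*)\ne0$.

For $\kappa_2$ near $\kappa_*$, define $\kappa_0$ near $\kappa_*$ by $2\alpha(\kappa_0)=-q-b(\kappa_2)$. Then $\operatorname{Re}\Gamma_1=0$, and

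$$
2\big(\alpha(\kappa_0)-\alpha(\kappa_2)\big)=\psi(\kappa_2)-q,\qquad 
\frac{\operatorname{Re}\Gamma_2}{\operatorname{Re}\chi}=f(\kappa_2)-f(\kappa_0).
$$

Since $\alpha$ is increasing, $\kappa_0-\kappa_2$ changes sign as $\kappa_2$ passes through $\kappa_*$. Since $f$ is strictly monotone near $\kappa_*$, we get $\operatorname{Re}\Gamma_2<0$ on an interval to one side of $\kappa_*$.

Choose $\kappa_2$ in that interval with $\kappa_2\ne0$ and $b'(\kappa_2)\ne0$. Then $\Gamma_1/\chi$ is not real, so $\Gamma_1\ne0$, and all three conditions hold.

The derivative $f'$ has finitely many zeros, and $q=\psi(\kappa_*)$. The assumption $f'(\kappa_*)\neq0$ therefore excludes only finitely many values of $q$.

**No value $q\le1$ is excluded.** Write

$$
E=\frac{\xi}{g}\frac{dg}{d\xi}=1+\frac{v}{1+v+\tau}-\frac{2v(1+v)}{(1+v)^2+\omega^2},
\qquad
\frac{df}{d\xi}=g\Big(1+\frac{\xi-1}{\xi}E\Big).
$$

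Since $E>-1$, this derivative is positive when $\xi\ge1$.

If $\xi<1$ at $\kappa_*$, the relation $(1-\xi)(3-g)=q\le1$ gives $\xi/(1-\xi)\ge2-g$. It is then enough to show $E<2-g$. After clearing denominators, this reads

$$
v\big(\tau^2-(1+v)^2\big)<(1+\tau)\big((1+v)^2+\omega^2\big).
$$

If $v\ge\tau$, the left side is negative. If $v<\tau$, it is less than $\tau^3<\tau\omega^2$. So $f'(\kappa_*)>0$ in every case. ∎
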